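# Degree Counting and the Spectral Decomposition of the Pearson-Normal Kernel

Claude

*Autonomous unpublished manuscript*

This article gives an elementary proof of the spectral decomposition of the Pearson-normal kernel, which is Theorem 1 of Lindsay, Markatou, and Ray (2014) and a form of Mehler's formula. We expand the kernel in powers of the correlation and identify the coefficients by counting degrees. The proof uses no Fourier transform, no differentiation, no completeness theorem, and no formula for the Hermite polynomials. It yields the pointwise expansion, the eigenvalues, and the normalizing constants together. We also correct the moment assertion in Theorem 2 of the same article.

KEY WORDS: Diffusion kernel; Hermite polynomials; Lancaster expansion; Mehler's formula; Quadratic distance.

## 1. INTRODUCTION

The null behavior of a quadratic distance test is governed by the eigenvalues of its kernel, and few kernels allow these to be found exactly. Lindsay, Markatou, and Ray (2014), hereafter LMR, proposed one that does, the *Pearson-normal kernel*. Their Theorem 1 expands it in Hermite polynomials, and their diffusion equation and degrees of freedom (DOF) formulas follow from that expansion. We take this to be their main theorem. Their other central result, the midpower lemma, is proved by one interchange of integrals and the Cauchy–Schwarz inequality, and we do not claim to simplify it.

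The expansion is due to Mehler (1866) and has many proofs. The standard short one uses Fourier integrals (Watson 1933; Kibble 1945; Slepian 1972). Another computes the Taylor coefficients of the bivariate normal density in its correlation. That idea goes back to Pearson (1900), and it is quickest with the differential identity of Plackett (1954). Foata (1978) gave a combinatorial proof and Gessel (2003) an umbral one. A further approach finds the eigenfunctions from the fact that conditional moments are polynomials in the conditioning variable, and then appeals to completeness (Lancaster 1958; Diaconis, Khare, and Saloff-Coste 2008; Szabłowski 2021, Theorem 3; 2026, Section 3). LMR's own proof is in an online supplement that we have not seen.

Our argument is closest to those of Pearson and Lancaster. It takes the expansion in the correlation from the first, and the use of polynomial conditional moments from the second. The added step is to count the degree of those moments *in the correlation*. This determines the Taylor coefficients without computing them, and it makes completeness unnecessary. We have not found this argument in the literature, although with so old a formula an earlier appearance cannot be excluded.

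Section 2 contains the whole proof. Section 3 gives its consequences and the correction to Theorem 2 of LMR. Section 4 compares the proof with the earlier ones.

One definition is needed. Throughout, $G$ is the standard normal distribution, $g$ is its density, and $Z\sim G$.

*Definition 1.* The *Hermite polynomial* $H_k$ is the monic polynomial of degree $k$ that is orthogonal under $G$ to all polynomials of lower degree.

If $p(y)=ay^k+\cdots$ has degree at most $k$ and is orthogonal to all polynomials of degree less than $k$, then $p=aH_k$, because $p-aH_k$ is orthogonal to itself. We use nothing else about $H_k$.

## 2. THE PEARSON-NORMAL KERNEL

### 2.1 The Kernel as a Conditional Density

Let $k_h(x,\cdot)$ be the $N(x,h^2)$ density, let $g_h^*$ be the $N(0,1+h^2)$ density, and put $\rho=1/(1+h^2)$. The Pearson-normal kernel is

$$K_\rho(x,y)=\int \frac{k_h(x,t)\,k_h(y,t)}{g_h^*(t)}\,dt.$$

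We recall how its closed form arises. By Bayes's rule, $k_h(y,t)g(y)/g_h^*(t)$ is the $N(\rho t,1-\rho)$ density in $y$. Averaging over $t\sim N(x,h^2)$ shows that $K_\rho(x,y)g(y)$ is the normal density with mean $\rho x$ and variance $\rho^2h^2+1-\rho=1-\rho^2$. Therefore

$$K_\rho(x,y)=\frac{1}{\sqrt{1-\rho^2}}\exp\left[\frac{2\rho xy-\rho^2x^2-\rho^2y^2}{2(1-\rho^2)}\right], \tag{1}$$

and for every polynomial $q$,

$$\int K_\rho(x,y)\,q(y)\,dG(y)=E\,q\big(\rho x+\sqrt{1-\rho^2}\,Z\big). \tag{2}$$

Formula (1) defines a kernel satisfying (2) for every $\rho\in(-1,1)$, and we allow this whole range.

The odd moments of $Z$ vanish, so only even powers of the square root survive in (2). Thus *the right side of (2) is a polynomial in $\rho$ of degree at most $\deg q$.*

### 2.2 The Spectral Decomposition

*Theorem 1.* For $|\rho|<1$ and all real $x,y$,

$$K_\rho(x,y)=\sum_{k=0}^\infty\frac{\rho^kH_k(x)H_k(y)}{k!}. \tag{3}$$

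The series converges absolutely at each point, and also in $L_2(G\times G)$. The functions $H_k/\sqrt{k!}$ are orthonormal eigenfunctions of $K_\rho$ under $G$, with eigenvalues $\rho^k$.

*Proof.* Expand (1) into monomials in $\rho,x,y$, using the binomial, geometric, and exponential series. With $r=|\rho|$, the absolute values of these monomials sum to

$$\frac{1}{\sqrt{1-r^2}}\exp\left[\frac{2r|xy|+r^2x^2+r^2y^2}{2(1-r^2)}\right]\le\frac{1}{\sqrt{1-r^2}}\exp\left[\frac{r}{1-r}\cdot\frac{x^2+y^2}{2}\right].$$

We may therefore collect terms and write

$$K_\rho(x,y)=\sum_{k=0}^\infty\rho^kc_k(x,y).$$

When $r<1/2$ we have $r/(1-r)<1$, so the same bound allows this series to be integrated term by term in (2).

*Degree in $y$.* In (1), each factor $y$ is accompanied by a factor $\rho$, and so is each factor $x$. Hence $c_k$ is a symmetric polynomial of degree at most $k$ in each variable. The monomial $\rho^kx^ky^k$ arises only from $(\rho xy)^k/k!$, so the coefficient of $x^ky^k$ in $c_k$ is $1/k!$.

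*Degree in $\rho$.* If $\deg q<k$, the right side of (2) has no term in $\rho^k$. Hence

$$\int c_k(x,y)\,q(y)\,dG(y)=0.$$

The two counts give $c_k(x,y)=a_k(x)H_k(y)$, where $a_k(x)=x^k/k!+\cdots$ is the coefficient of $y^k$ in $c_k$. By symmetry,

$$a_k(x)H_k(y)=a_k(y)H_k(x).$$

Comparing coefficients of $y^k$ gives $a_k(x)=H_k(x)/k!$, which proves (3).

For the remaining assertions, take $q=H_k$ in (2) and integrate (3) term by term:

$$E\,H_k\big(\rho x+\sqrt{1-\rho^2}\,Z\big)=\rho^kH_k(x)\cdot\frac{1}{k!}\int H_k^2\,dG. \tag{4}$$

This holds for $|\rho|<1/2$, and hence for $|\rho|<1$, since both sides are polynomials in $\rho$. The coefficient of $x^k$ on the left is $\rho^k$, so $\int H_k^2\,dG=k!$. By (2), equation (4) is then the eigenvalue equation. Finally, the $k$th term of (3) has norm $|\rho|^k$ in $L_2(G\times G)$. The series therefore converges in that space, necessarily to its pointwise sum. □

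## 3. CONSEQUENCES FOR TESTING

In this section $\rho=1/(1+h^2)$. In $d$ dimensions the null distribution is $N_d(0,I)$, and the kernel $K$ is the product of $d$ univariate kernels. Taking $q=1$ in (2) shows that the centered kernel is $K^{\mathrm{ctr}}=K-1$.

### 3.1 The Diffusion Equation and DOF

We first recover Corollaries 3 and 4 of LMR. The trace involves the kernel on the diagonal, a set of measure zero, so the pointwise form of (3) is useful here.

*Corollary 1.* For $\rho_1,\rho_2\in(0,1)$ and all real $x,y$,

$$\int K_{\rho_1}(x,z)K_{\rho_2}(z,y)\,dG(z)=K_{\rho_1\rho_2}(x,y).$$

In $d$ dimensions, with $\mathrm{DOF}(K)=[\operatorname{tr}(K)]^2/\operatorname{tr}(K^2)$,

$$\mathrm{DOF}(K)=\left(\frac{1+\rho}{1-\rho}\right)^d,\qquad \mathrm{DOF}(K^{\mathrm{ctr}})=\frac{[(1-\rho)^{-d}-1]^2}{(1-\rho^2)^{-d}-1}.$$

*Proof.* For fixed $x$, the series (3) converges in $L_2(G)$, because $\sum_k\rho^{2k}H_k(x)^2/k!=K_{\rho^2}(x,x)$ is finite. The inner product of two such series gives the first identity.

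Monotone convergence gives $\int K_\rho(x,x)\,dG(x)=(1-\rho)^{-1}$, and orthogonality gives $\iint K_\rho^2\,dG\,dG=(1-\rho^2)^{-1}$. The $d$th powers of these numbers are $\operatorname{tr}(K)$ and $\operatorname{tr}(K^2)$. Centering subtracts 1 from each. □

### 3.2 Moments of the Test Statistic

Theorem 2 of LMR states, with no restriction on $h$, that the $U$-statistic built from $K$ has no third or higher moments under the null. This is correct exactly when $h\le1$, as their own representation of the statistic shows.

*Proposition 1.* Let $X_1,\dots,X_n$ be independent $N_d(0,I)$ vectors, $n\ge2$, and let $U_n$ be the average of $K(X_i,X_j)$ over $i\ne j$. For $p\ge1$,

$$E|U_n|^p<\infty\quad\text{if and only if}\quad p<2+h^2.$$

The same holds for the centered statistic $U_n-1$.

*Proof.* Put $W_{ij}=\|X_i+X_j\|^2/2$ and $Y_{ij}=\|X_i-X_j\|^2/2$, which are independent $\chi^2_d$ variables. We have $2X_i^TX_j=W_{ij}-Y_{ij}$ and $\|X_i\|^2+\|X_j\|^2=W_{ij}+Y_{ij}$. Substitution in the product of the kernels (1) gives LMR's representation

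$$K(X_i,X_j)=\frac{(1+h^2)^d}{h^d(h^2+2)^{d/2}}\exp\left[\frac{W_{ij}}{2(h^2+2)}-\frac{Y_{ij}}{2h^2}\right].$$

Since $Ee^{tW_{ij}}$ is finite exactly when $t<1/2$, this variable has a finite $p$th moment exactly when $p<2+h^2$. Positivity of $K$ and Minkowski's inequality give

$$\binom n2^{-1}\|K(X_1,X_2)\|_p\le\|U_n\|_p\le\|K(X_1,X_2)\|_p,$$

and the result follows. □

## 4. CONCLUDING DISCUSSION

A spectral decomposition requires both the identity (3) and the orthonormality of the functions $H_k/\sqrt{k!}$. Table 1 lists what each approach needs to obtain the two from the closed form (1).

Table 1. Ingredients of proofs of Theorem 1

| Approach | Main steps | Facts about $H_k$ needed besides orthogonality |
|---|---|---|
| Fourier | Gaussian Fourier integrals, differentiation under the integral sign, termwise integration | Rodrigues formula, norms |
| Differentiation in $\rho$ | Verifying and iterating $\partial_\rho f=\partial_x\partial_yf$ for the bivariate normal density $f$, convergence of the Taylor series | Rodrigues formula, norms |
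| Combinatorial or umbral | An identity of formal series, then convergence | Explicit coefficients or generating function, norms |
| Lancaster | Conditional moments, expansion in $L_2$, a further argument for convergence at every point | Completeness, norms |
| Section 2 | Termwise integration of the Taylor series, two degree counts | None |

The simplification lies in what must be known and what must be computed. If the Rodrigues formula and the relevant Gaussian identities are granted, the first two approaches also reach the bare identity (3) in a few lines. The proof in Section 2 dispenses with those inputs. Its only estimate is $2|xy|\le x^2+y^2$, and it needs the value of no nontrivial Gaussian moment. The norm $\int H_k^2\,dG=k!$, which is usually computed separately, comes out of a comparison of leading coefficients.
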